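\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\w}{{\bf w}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\bb}{{\bf b}}
\newcommand{\cc}{{\bf c}}
\newcommand{\vv}{{\bf v}}
\newcommand{\ee}{{\bf e}}
\newcommand{\done}{\hfill$\square$}
\begin{document}

\title{Sharp Convergence Laws and Optimal Graphs for Distributed Gradient Descent in the Interpolation Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the interpolation limit, gradient descent distributed over a graph converges even if each node holds a single sample. Mitra, who showed this, left open how fast it converges, what happens when the graph fluctuates, and which graph is best for a given communication cost. The standard bounds go through the spectral gap of the graph and become vacuous on large lattices. We answer the three questions for randomly placed data.

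For smooth convex losses and any communication pattern (directed, fluctuating, delayed or disconnected), the best worst-case test error of distributed gradient descent with stable learning rates is $\Theta(1/N)$. Here $N$ is the expected number of {\it distinct} samples met by a random walk that follows the messages backwards in time. The constants are universal, and the lower bound holds on each network separately. For a fixed overparametrized least squares problem we compute the mean convergence time explicitly. It is an affine function of the average effective resistance of the graph. We then prove that regular expanders of large girth asymptotically minimize this resistance among all symmetric averaging networks with the same number of links. The same graphs are therefore optimal for every such data set.
\end{abstract}

\begin{IEEEkeywords}
Interpolating limit; Distributed Gradient Descent; Range of a random walk; Effective resistance; Graph design.
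\end{IEEEkeywords}

\section{Introduction}

Large models are commonly trained until they fit every label. In this interpolating limit the losses of all samples share a minimizer, and stochastic gradient descent (SGD) converges with a constant learning rate \cite{ma}. Mitra \cite{mitra} observed that the same property makes a central server unnecessary. Nodes that hold one sample each, and are coupled elastically along the edges of a connected graph, converge to a common interpolant for any positive coupling.

{\it Role of the network:} The argument in \cite{mitra} is qualitative. That paper expects its conclusions to extend to more general losses and to fluctuating graphs, and it poses the problem of designing the best graph for a fixed communication cost. The usual quantitative theory gives a training loss of order $1/(\gamma t)$ after $t$ steps, where $\gamma$ is the spectral gap \cite{koloskova}. On a three dimensional torus with $n$ nodes this says nothing until $t\sim n^{2/3}$. We show that for randomly placed samples the speed is set by how often a random walk revisits a node.

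{\it The range law:} Trace the vector held by a node backwards through the averaging steps that formed it, choosing each predecessor with probability equal to its weight. Let $N$ be the expected number of distinct samples met on the way. For convex $1$-smooth losses and initial distance $B$ from an interpolant, Theorem 1 places the optimal worst-case test error between
\begin{equation}
\frac{B^2}{27N}\qquad\text{and}\qquad\frac{10B^2}{N},
\end{equation}
with $N$ maximized over the vectors computed so far. The only requirement on the network is that it does not depend on the data. On tori the test error is as follows, up to constants and with $B=1$.
\begin{center}
\begin{tabular}{lcc}
\hline
Graph & Range law & Gap bound $1/(\gamma t)$\\
\hline
Ring & $1/\sqrt t+1/n$ & $n^2/t$\\
2D torus & $(\log t)/t+1/n$ & $n/t$\\
3D torus & $1/t+1/n$ & $n^{2/3}/t$\\
\hline
\end{tabular}
\end{center}

{\it The resistance law:} Fitting a fixed data set exactly requires many passes over each sample. For this regime Theorem 3 shows that the mean convergence time is that of centralized gradient descent (GD) with $1/\eta$ replaced, in essence, by $1/\eta+\rho/\mu$. Here $\eta$ is the learning rate, $\mu$ is the coupling, and $2\rho$ is the average effective resistance of the graph.

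{\it The optimal graph:} Theorem 4 shows that any graph of average degree $k\ge3$, with any symmetric averaging weights, has
\begin{equation}
\rho\ \ge\ \frac{k-1}{k-2}-\frac{11}{\sqrt n},
\end{equation}
and that the constant is attained for each integer $k$. This solves the design problem of \cite{mitra} for shuffled data, as $n\to\infty$.

\section{Relation to previous work}

Koloskova {\it et al} \cite{koloskova} treat changing topologies and the interpolating case, assuming symmetric averaging that contracts disagreement at a uniform rate. The closest results on test error are those of Richards and Rebeschini. Their convex bounds depend on the spectral gap \cite{rr1}, and their regression bounds need many samples per node \cite{rr2}. Wu {\it et al} \cite{wu} prove convergence under arbitrary bounded delays, with a rate when each local loss is strongly convex. This excludes one sample per node.

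{\it Bounds beyond the spectral gap:} Vogels {\it et al} \cite{vogels} obtain rates that survive on infinite graphs, for strongly convex objectives sampled afresh at every step. Neglia {\it et al} \cite{neglia} observe that a random partition of the data weakens the effect of the topology, an observation that also underlies Theorem 3. Our nodes reuse one sample indefinitely. We know of no earlier bound in this setting that is tight on every network.

{\it Borrowed tools:} Comparing a run with the run that omits one sample is the method of algorithmic stability. We use the nonexpansiveness of gradient steps as in \cite{hardt}, and we bound gradients by training losses as in \cite{srebro,lei}. Our Lemma is a form of the capacitary strong type inequality \cite{mazya}. What is new is to measure the training loss of each node only at its own vector, so that consensus is never needed, and to use escape probabilities as learning rates. The trial current in Theorem 3 follows the variational method for diffusion among traps \cite{torquato}.

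{\it Networks of small resistance:} Optimizing the weights on a given graph is a convex program \cite{ghosh}. Johnson and Walters \cite{jw} study the choice of graph for unit resistors with unrestricted degrees, and find that regular graphs are then not optimal near average degree three. Theorem 4 concerns averaging weights. It is an analogue, for the whole Green's function, of the weighted Alon--Boppana bounds on one eigenvalue \cite{ps}.

\subsection{The elastic algorithm}

We recall the starting point \cite{mitra}, allowing weighted edges. Let $W$ be a symmetric stochastic $n\times n$ matrix, $n\ge 2$, whose nonzero off-diagonal entries form a connected graph. Put $L=\mu(I-W)$. The iteration is
\begin{equation}\label{elastic}
\w_i^{t+1}=\w_i^t-\eta\nabla l_i(\w_i^t)-\sum_jL_{ij}\w_j^t .
\end{equation}
It is gradient descent with unit step on
\begin{equation}\label{phi}
\Phi=\eta\sum_il_i(\w_i)+\frac\mu2\sum_{i<j}W_{ij}|\w_i-\w_j|^2 .
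\end{equation}
For $l_i(\w)=\frac12(\x_i\cdot(\w-\w^*))^2$, each step multiplies the error by $I-M$, where
\begin{equation}
M=L\otimes I+\eta\,{\rm diag}(\x_i\x_i^T).
\end{equation}
We restrict all vectors to the span of the samples. A null vector of $M$ is constant across nodes and orthogonal to every sample, so the least eigenvalue $\sigma_{min}$ of $M$ is positive. This is the convergence result of \cite{mitra}.

{\it Notational choices:} If $1=\omega_1>\omega_2\ge\dots\ge\omega_n$ are the eigenvalues of $W$, set
\begin{equation}
\gamma=1-\omega_2,\qquad \rho=\frac1{n-1}\sum_{q\ge2}\frac1{1-\omega_q}\le\frac1\gamma .
\end{equation}
With conductances $W_{ij}$, the mean effective resistance between two distinct nodes is $2\rho$. We write $L^+$ for the pseudoinverse.

All losses are nonnegative and convex, with $1$-Lipschitz gradient. For such a loss $l$ we use three standard facts: $|\nabla l|\le\sqrt{2l}$; the function $\sqrt{2l}$ is $1$-Lipschitz; and $\w\mapsto\w-\eta\nabla l(\w)$ is nonexpansive for $0\le\eta\le2$. All nodes start at the same vector $\w_0$, and $B=|\w_0-\w^*|$.

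\section{Distributed GD on an Arbitrary Fluctuating Network}

{\it Problem setup:} The samples $z_1,\dots,z_n$ are i.i.d. The test error is $F(\w)=E\,l(\w,z)$ for a fresh sample $z$. The interpolating limit is the case $F(\w^*)=0$. The dimension is arbitrary.

{\it Algorithm:} A computation is a sequence of events $v=1,2,\dots$. Event $0$ is the initialization, with $\w_0^+=\w_0$. Event $v$ averages earlier vectors and then takes a gradient step on sample $i(v)$:
\begin{equation}\label{events}
\w_v=\sum_{u<v}P_{vu}\w_u^+,\quad
\w_v^+=\w_v-\eta_v\nabla l(\w_v,z_{i(v)}).
\end{equation}
The weights are nonnegative and $\sum_uP_{vu}=1$. An event may also use no sample, in which case $\eta_v=0$. The {\it network} is the pair $(P,i(\cdot))$. It is arbitrary, but fixed independently of the samples.

This model includes directed links, lost and delayed messages, and gradient steps decoupled from averaging. It also includes minibatches and local SGD, since a minibatch step is an average of single-sample steps. It includes Eq.(\ref{elastic}), whose right side equals
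\[
\mu\sum_jW_{ij}\w_j^t+(1-\mu)\Bigl[\w_i^t-\frac{\eta}{1-\mu}\nabla l_i(\w_i^t)\Bigr].
\]

{\it Notation:} The {\it backward walk} from $v$ is the Markov chain with $X_0=v$ and transition matrix $P$, absorbed at $0$. We write $E_v$ for its expectation and $\Gamma_{vu}$ for the probability that it passes through $u$. Thus
\begin{equation}\label{gamma}
\Gamma_{vu}=1_{u=v}+\sum_{u'<v}P_{vu'}\Gamma_{u'u}.
\end{equation}
Its {\it range} $R$ is the number of distinct samples used by the events on the walk, and $N_v=E_vR$.

The {\it escape probability} $e_u$ is the probability that the walk from $u$ meets no other event using sample $i(u)$. We put $e_u=0$ if $u$ uses no sample. By the Markov property, $\Gamma_{vu}e_u$ is the probability that the walk from $v$ has its final encounter with sample $i(u)$ at $u$. Hence
\begin{equation}\label{range}
N_v=\sum_u\Gamma_{vu}e_u .
\end{equation}
The output at event $v$ is the running average
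\begin{equation}
\hat\w_v=\frac1{S_v}\sum_u\Gamma_{vu}\eta_u\w_u,\qquad S_v=\sum_u\Gamma_{vu}\eta_u .
\end{equation}

{\bf Theorem 1 (range law).} {\it The following hold on every network.

(a) Let $0<\theta<1$, and fix learning rates $0\le\eta_u\le\theta e_u$ independently of the samples. For every $\w^*$ with $F(\w^*)<\infty$ and every $v$ with $S_v>0$,
\begin{equation}\label{upper}
E\,F(\hat\w_v)\le\frac{(1+4\theta)^2}{1-\theta}\Bigl[F(\w^*)+\frac{B^2}{2S_v}\Bigr].
\end{equation}
In particular, in the interpolating limit the rates $\eta_u=e_u/6$ give $E\,F(\hat\w_v)\le10B^2/N_v$ at every event with $N_v>0$.

(b) Let $N\ge1$. There is an interpolating least squares problem with unit samples in the plane with the following property. For any learning rates in $[0,2]$, any fixed convex combination $\hat\w$ of vectors $\w_u,\w_u^+$ with $N_u\le N$ has $E\,F(\hat\w)\ge B^2/(27N)$.}

{\it Proof outline:} The loss of each sample at the vector where it is used is small, whatever the network. It differs from the test error only because the sample has already influenced that vector. The influence travels along walks that return to the sample, and the following inequality controls it.

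{\bf Lemma.} {\it Fix $v$ and a sample $j$, and let $A$ be the set of events using $j$. For $f:A\to\mathbb R$ put $(Qf)_u=\sum_{u'\in A}\Gamma_{uu'}e_{u'}f_{u'}$. Then}
\begin{equation}\label{doob}
\sum_{u\in A}\Gamma_{vu}e_u(Qf)_u^2\le4\sum_{u\in A}\Gamma_{vu}e_uf_u^2 .
\end{equation}

{\it Proof:} Run the walk from $v$, and let $\tau$ be the step of its final visit to $A$. Put $Y=f_{X_\tau}$, with $Y=0$ if there is no visit. The sum on the right is $E_vY^2$. Consider the martingale $Y_s=E_v[Y\,|\,X_0,\dots,X_s]$. If $X_s\in A$ then $\tau\ge s$, and the Markov property gives $Y_s=(Qf)_{X_s}$. The left side is therefore the expectation of $Y_\tau^2$ on the event that $A$ is visited. This is at most $E_v\max_sY_s^2$, which is at most $4E_vY^2$ by Doob's maximal inequality. \done

We now prove Theorem 1. Fix $v$. For events using a sample, write $l_u=l(\w_u,z_{i(u)})$ and $r_u=\sqrt{2l_u}$. For random variables $f_u$ indexed by these events define
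\[
\|f\|^2=\sum_u\Gamma_{vu}\eta_u\,E f_u^2 .
\]

{\it Step 1, training loss:} Convexity and $|\nabla l|^2\le2l$ give
\begin{align*}
|\w_u^+-\w^*|^2\le{}&\sum_{u'<u}P_{uu'}|\w_{u'}^+-\w^*|^2\\
&-2\eta_u\bigl[(1-\eta_u)l_u-l(\w^*,z_{i(u)})\bigr].
\end{align*}
We have $\eta_u\le\theta$. Induction with Eq.(\ref{gamma}) yields
\[
0\le B^2-2\sum_u\Gamma_{vu}\eta_u\bigl[(1-\theta)l_u-l(\w^*,z_{i(u)})\bigr].
\]
Taking expectations,
\begin{equation}\label{train}
(1-\theta)\|r\|^2\le B^2+2S_vF(\w^*).
\end{equation}

{\it Step 2, removing a sample:} Let $\w_u^{(j)}$ be the vectors obtained when all gradient steps on sample $j$ are skipped. They are independent of $z_j$. A step on another sample does not increase the distance between the two runs. A step on $j$ at event $u$ increases it by at most $\eta_ur_u$. After an averaging, the distance is at most the average of the incoming distances. Hence $d_u=|\w_u-\w_u^{(i(u))}|$ satisfies
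\[
d_u\le\sum_{u':\,i(u')=i(u)}\Gamma_{uu'}\eta_{u'}r_{u'} .
\]
Hold the data fixed and apply the Lemma to $f_u=\eta_ur_u/e_u$, with $f_u=0$ if $e_u=0$. Then $d_u\le(Qf)_u$ on $A$. Using $\eta_u\le\theta e_u$ twice,
\[
\sum_{u\in A}\Gamma_{vu}\eta_ud_u^2
\le4\theta\sum_{u\in A}\Gamma_{vu}e_uf_u^2
\le4\theta^2\sum_{u\in A}\Gamma_{vu}\eta_ur_u^2 .
\]
Summing over samples and taking expectations gives
\begin{equation}\label{stab}
\|d\|\le2\theta\|r\| .
\end{equation}

{\it Step 3, test error:} Put $\tilde\w_u=\w_u^{(i(u))}$. By independence and the Lipschitz property of $\sqrt{2l}$,
\[
2E\,F(\tilde\w_u)=2E\,l(\tilde\w_u,z_{i(u)})\le E(r_u+d_u)^2 .
\]
The function $\sqrt{2F}$ is also $1$-Lipschitz, by Minkowski's inequality. Thus $\sqrt{2F(\w_u)}\le\sqrt{2F(\tilde\w_u)}+d_u$, and by Eq.(\ref{stab})
\[
\bigl\|\sqrt{2F(\w)}\bigr\|\le\|r\|+2\|d\|\le(1+4\theta)\|r\| .
\]
By convexity, the square of the left side is at least $2S_vE\,F(\hat\w_v)$. With Eq.(\ref{train}) this proves Eq.(\ref{upper}). For $\eta_u=e_u/6$ the prefactor is $10/3$, and $S_v=N_v/6$ by Eq.(\ref{range}).

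{\it Step 4, lower bound:} Let $p=1/(6N)$. Take $\x=\ee_1$ with probability $p$ and $\x=\ee_2$ otherwise, with $\w_0-\w^*=B\ee_1$. Call a sample marked if it equals $\ee_1$. By Eq.(\ref{events}), the first coordinate of $\w_u^+-\w^*$ is
\begin{equation}\label{fk}
B\,E_u\prod_{u'}(1-\eta_{u'}),
\end{equation}
where the product runs over the events on the walk that use marked samples. The same holds for $\w_u$ with the event $u$ left out. The product is at least $-1$, and equals $1$ if the walk meets no marked sample. Averaged over the data, the probability of meeting one is at most $pN_u\le1/6$. So the first coordinate of $\hat\w-\w^*$ has mean at least $2B/3$, and
\[
E\,F(\hat\w)\ge\frac p2\cdot\frac{4B^2}{9}=\frac{B^2}{27N}.
\]
This completes the proof of Theorem 1. \done

{\it Local implementation:} By Eq.(\ref{gamma}), $S_v$ and $S_v\hat\w_v$ are obtained by averaging their earlier values with the weights $P_{vu}$ and adding $\eta_v$ and $\eta_v\w_v$. If the network is not known in advance, the escape probabilities can be computed in the same way. Attach to each message a vector of $n$ numbers, initially all ones. Event $v$ averages these vectors, reads $e_v$ from coordinate $i(v)$, and sets that coordinate to zero. When the dimension is at least $n$, messages grow by a constant factor.

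{\it Label noise:} If $F(\w^*)>0$, take $\eta_u=\theta e_u$ with $\theta=\min\{1/6,\,B/\sqrt{N_vF(\w^*)}\}$. The excess test error in Eq.(\ref{upper}) is then $O\bigl(B^2/N_v+B\sqrt{F(\w^*)/N_v}\bigr)$. This is the centralized guarantee for $N_v$ samples \cite{srebro}.

{\it Convergence rate estimates:} Consider synchronous rounds in which node $i$ averages with row $i$ of a doubly stochastic matrix $W$ and then steps on sample $i$. Let $e_{j,s}$ be the escape probability of node $j$ in round $s\ge1$, and put $G_j(t)=\sum_{0\le q<t}(W^q)_{jj}$. A walk started at $j$ has exactly one final visit to $j$, so
\[
\sum_{s=1}^{t'}(W^{t'-s})_{jj}\,e_{j,s}=1\quad\text{for all }t'\ge1 .
\]
Summing over $t'\le t$, and over $t'\le2t$, gives $t\le G_j(t)\sum_{s\le t}e_{j,s}\le2t$. By Eq.(\ref{range}), the mean $\bar N_t$ of $N_v$ over the events of round $t$ is $\frac1n\sum_j\sum_{s\le t}e_{j,s}$. Hence
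\begin{equation}
\frac1n\sum_j\frac t{G_j(t)}\le\bar N_t\le\frac2n\sum_j\frac t{G_j(t)} .
\end{equation}
For the lazy walk on a torus of dimension $D$, all nodes are equivalent and $(W^q)_{jj}\asymp(q+1)^{-D/2}+1/n$. This gives the table in the Introduction.

For any connected symmetric $W$ with nonnegative eigenvalues, $\frac1n\sum_jG_j(t)\le\rho+t/n$, so $1/\bar N_t\le\rho/t+1/n$. The average of the outputs, weighted by $N_v$, then has expected test error at most
\begin{equation}
10B^2\Bigl(\frac\rho t+\frac1n\Bigr).
\end{equation}

{\it Linear convergence on large networks:} For strongly convex least squares the range also controls the last iterate, with a constant learning rate.

{\bf Theorem 2.} {\it Let $l=\frac12(\x\cdot(\w-\w^*))^2$, where $|\x|\le1$, $E\,\x\x^T\succeq\lambda I$ and $0<\lambda\le1/2$. Let every gradient step have the rate $\eta\in(0,1]$. On every network,
\[
E|\w_v^+-\w^*|^2\le B^2\,E_v(1-\eta\lambda)^R .
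\]
For some such problem the left side is at least $B^2\bigl[E_v(1-\lambda)^R\bigr]^2$.}

{\it Proof:} The error is the average, over backward walks, of the product of the matrices $I-\eta\x_i\x_i^T$ along the walk, applied to $\w_0-\w^*$. Fix a walk and apply its factors in chronological order. Each is a contraction. When a sample appears for the first time it is independent of the current vector, so its factor multiplies the expected squared norm by at most $1-\eta\lambda$. Jensen's inequality over walks gives the upper bound.

For the lower bound use the data of Step 4 with $p=\lambda$. The product in Eq.(\ref{fk}) is now nonnegative, and for a fixed walk it equals $1$ with probability at least $(1-\lambda)^R$. \done

For simple random walk on $\mathbb Z^D$ and $0<a<1$, the quantity $t^{-D/(D+2)}\log E\,a^{R}$ converges to a finite negative limit as the number of steps $t$ grows \cite{dv}. So on the infinite lattice the worst-case mean square error is $\exp(-\Theta(t^{D/(D+2)}))$. Exponential convergence becomes a stretched exponential.

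\section{Elastic GD on a Fixed Data Set and the Optimal Graph}

{\it Problem setup:} We return to Eq.(\ref{elastic}), with $\eta,\mu>0$ and $\eta+2\mu\le1$. The $n$ losses are now arbitrary, apart from vanishing at a common point $\w^*$. They are assigned to the nodes once, by a uniformly random permutation, and $E$ refers to this permutation.

{\it Notation:} For least squares we take $|\x_i|=1$ and let $\w^*$ be the interpolant nearest to $\w_0$. Then $\bb=\w_0-\w^*$ lies in the span of the samples. On that span put $H=\frac1n\sum_i\x_i\x_i^T$ and
\[
h=\bb^TH^{-1}\bb,\qquad
T=\sum_{t\ge0}E\,\frac1n\sum_i|\w_i^t-\w^*|^2 .
\]
We call $T/B^2$ the mean convergence time. The terms of $T$ are nonincreasing, so the error at time $t$ is at most $T/(t+1)$.

{\bf Theorem 3 (resistance law).} {\it (a) For least squares there is $\vartheta\in[\frac14,\frac12]$ such that
\begin{equation}\label{ohm}
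T\le\frac h{2\eta}+\frac{\rho\,(h-B^2)}{2\mu}+\vartheta B^2,
\end{equation}
with equality whenever the samples are linearly independent.

(b) For general losses let $\vv^t$ be centralized GD on $\frac1n\sum_il_i$ with rate $\eta$, started at $\w_0$. For all $t$,}
\begin{equation}
E\,\frac1n\sum_i|\w_i^t-\vv^t|^2\le\frac{5\eta\rho}{\mu}B^2 .
\end{equation}

{\it Proof:} Both parts use one identity. Let fixed vectors with sum zero be randomly permuted, giving $\y=(\y_1,\dots,\y_n)$. Then $E|\y_i|^2=|\y|^2/n$, and $E\,\y_i\cdot\y_j=-|\y|^2/(n(n-1))$ for $i\ne j$. The entries of $L^+$ sum to zero, so
\begin{equation}\label{perm}
E\,\y^TL^+\y=\frac{{\rm Tr}\,L^+}{n-1}|\y|^2=\frac\rho\mu|\y|^2 .
\end{equation}

{\it Part (a):} Let $\cc=(\bb,\dots,\bb)$. Summing the geometric series,
\[
\sum_{t\ge0}|(I-M)^t\cc|^2=\tfrac12\cc^TM^{-1}\cc+\tfrac12\cc^T(2I-M)^{-1}\cc .
\]
Since $0\prec M\preceq I$, the last term contributes $\vartheta B^2$ to $T$. For the other term we use Thomson's principle, valid for any $\cc$:
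\begin{equation}\label{thomson}
\cc^TM^{-1}\cc=\min_{\alpha}\Bigl[\frac{|\alpha|^2}\eta+\y^TL^+\y\Bigr].
\end{equation}
Here $\y_i=\cc_i-\alpha_i\x_i$, and the minimum is over $\alpha\in\mathbb R^n$ with $\sum_i\y_i=0$. To check it, put $\w=M^{-1}\cc$. For feasible $\alpha$,
\begin{align*}
2\cc^T\w&=2\y^T\w+2\sum_i\alpha_i\,\x_i\cdot\w_i\\
&\le\y^TL^+\y+|\alpha|^2/\eta+\w^TM\w ,
\end{align*}
with equality for $\alpha_i=\eta\,\x_i\cdot\w_i$, when $\y=L\w$.

Now choose $\alpha_i=\x_i^TH^{-1}\bb$. This is feasible, and it is the only feasible choice if the samples are independent. It gives $|\alpha|^2=nh$ and $|\y|^2=n(h-B^2)$. Each $\y_i$ is determined by the sample at node $i$, so Eq.(\ref{perm}) applies and proves Eq.(\ref{ohm}).

{\it Part (b):} Write $\bar l=\frac1n\sum_il_i$. At a given step put $\delta_i=\w_i-\vv$, $\xi_i=\nabla l_i(\vv)-\nabla\bar l(\vv)$ and $g=\nabla\Phi(\w)-\nabla\Phi(\vv,\dots,\vv)$. The next difference is $\delta-g-\eta\xi$.

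The function $\Phi$ of Eq.(\ref{phi}) is convex and $1$-smooth, so $g^T\delta\ge|g|^2$. Convexity of the losses gives $g^T\delta\ge\delta^TL\delta$. Since $\sum_i\xi_i=0$, we obtain
\begin{align*}
-2g^T\delta&\le-\tfrac32|g|^2-\tfrac12\delta^TL\delta,\\
-2\eta\,\xi^T\delta&\le\tfrac12\delta^TL\delta+2\eta^2\xi^TL^+\xi,\\
|g+\eta\xi|^2&\le\tfrac32|g|^2+3\eta^2\xi^TL^+\xi,
\end{align*}
where the last line uses $L\preceq I$. So $|\delta|^2$ grows by at most $5\eta^2\xi^TL^+\xi$.

The trajectory $\vv^t$ does not depend on the permutation, and $|\xi|^2\le2n\bar l(\vv)$. By Eq.(\ref{perm}), the expected growth is at most $10n\eta^2\rho\,\bar l(\vv^t)/\mu$. Finally, smoothness and convexity give $\nabla\bar l(\vv)\cdot(\vv-\w^*)\ge\bar l(\vv)+\frac12|\nabla\bar l(\vv)|^2$. Each GD step therefore reduces $|\vv-\w^*|^2$ by at least $2\eta\bar l(\vv)$, and $\sum_t\bar l(\vv^t)\le B^2/(2\eta)$. \done

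{\it The design problem:} Each iteration sends one vector in each direction along each link, so we measure communication cost by the number of links. We fix $\eta$ and $\mu$, and optimize over the graph and its weights $W$. For independent samples, which is the overfitting regime of \cite{mitra}, Eq.(\ref{ohm}) reduces this to minimizing $\rho$.

{\bf Theorem 4 (optimal graphs).} {\it Let $k\ge3$. Every connected symmetric stochastic $W$ with at most $kn/2$ links has
\[
\rho\ge\frac{k-1}{k-2}-\frac{11}{\sqrt n}.
\]
For integer $k$, take $k$-regular graphs with weights $1/k$, girth tending to infinity, and $\max_{q\ge2}|\omega_q|$ bounded away from $1$. For these, $\rho\to(k-1)/(k-2)$.}

{\it Proof outline:} On a tree, the values of the Green's function at the two ends of a link obey an exact relation, familiar from the Bethe approximation. On a general graph it survives as an inequality, which we sum over links.

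{\it Proof:} Let $a=1-n^{-1/2}$ and $G=(I-aW)^{-1}$. This matrix is positive definite with nonnegative entries. Put $m_{ij}=aW_{ij}G_{ij}$ and $y_i=\sum_jm_{ij}$, so that $G_{ii}=1+y_i$.

Fix $i\ne j$ and let $C$ be the set of the other nodes. The inverse of the $2\times2$ block of $G$ on $\{i,j\}$ is a Schur complement of $I-aW$. Comparing off-diagonal entries,
\[
\frac{G_{ij}}{G_{ii}G_{jj}-G_{ij}^2}=aW_{ij}+a^2W_{iC}(I-aW_{CC})^{-1}W_{Cj}.
\]
The last term is nonnegative. Dropping it and rearranging,
\begin{equation}\label{bethe}
a^2W_{ij}^2\,G_{ii}G_{jj}\le m_{ij}(m_{ij}+\chi_{ij}),
\end{equation}
where $\chi_{ij}=1$ if $\{i,j\}$ is a link and $\chi_{ij}=0$ otherwise. With $\chi_{ii}=0$ this also holds for $i=j$.

Take square roots, use $(G_{ii}G_{jj})^{-1/2}\le\frac12(G_{ii}^{-1}+G_{jj}^{-1})$, and sum over all $i,j$. If $k_i$ is the degree of $i$, the Cauchy--Schwarz inequality gives
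\[
an\le\sum_{i,j}\frac{\sqrt{m_{ij}(m_{ij}+\chi_{ij})}}{G_{ii}}
\le\sum_i\frac{\sqrt{y_i(y_i+k_i)}}{1+y_i}.
\]
Let $\bar y$ be the mean of the $y_i$. A second application gives
\[
a^2\le(\bar y+k)\,\frac1n\sum_i\psi(y_i),\qquad\psi(y)=\frac y{(1+y)^2}.
\]
The function $\psi$ is concave on $[0,1]$ and has its maximum at $1$. So $\psi(\min\{y,1\})$ is a concave majorant of $\psi$ on $[0,\infty)$. If $\bar y\le1$, Jensen's inequality yields
\[
\bar y(\bar y+k)\ge a^2(1+\bar y)^2\ge(1+\bar y)^2-8n^{-1/2},
\]
that is, $(k-2)\bar y\ge1-8n^{-1/2}$. This last bound is trivial if $\bar y>1$, because $k\ge3$.

On the other hand $1-a\omega_q\ge a(1-\omega_q)$, so
\[
1+\bar y=\frac1n{\rm Tr}\,G\le n^{-1/2}+\rho/a .
\]
Hence $\rho\ge a\bigl(\frac{k-1}{k-2}-9n^{-1/2}\bigr)$. The lower bound follows, since $\frac{k-1}{k-2}\le2$.

For the regular graphs, let $J$ be the all-ones matrix and expand
\begin{equation}\label{series}
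(I-W)^+=\sum_{q\ge0}(W^q-J/n).
\end{equation}
The series converges in norm, uniformly in $n$. For $q$ below the girth, $(W^q)_{ii}$ is the return probability on the $k$-regular tree. These probabilities sum to $(k-1)/(k-2)$. \done

Such graphs exist for every integer $k\ge3$. A random regular graph has the eigenvalue property with probability tending to one \cite{friedman}, and has girth above any fixed number with probability bounded away from zero \cite{bollobas}.

{\it Consequences:} By Theorems 3 and 4, these graphs minimize $T$ up to an error $B^2/4+o(h)$, simultaneously for all sets of independent samples and all labels. With three links per node, $\rho$ is already within a factor of about two of its value on the complete graph. For the simple walk on the three dimensional torus, $\rho$ tends to Watson's constant $1.516\ldots$, against the optimum $1.25$ for $k=6$. That torus is thus within 22\% of optimal, although its spectral gap tends to zero.

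{\it The asymptotic rate:} The same graphs optimize the rate $\sigma_{min}$ of \cite{mitra} for weakly correlated data. Let the samples be independent, with Gram matrix $K$ and $\lambda=\lambda_{min}(H)\le1/n$. Take $\bb$ to be a unit eigenvector for $\lambda$ in the proof of Theorem 3(a). For every graph with at most $kn/2$ links this gives
\begin{equation}\label{sig}
E\,\frac\lambda{\sigma_{min}}\ge\frac1\eta+\frac{k-1}{(k-2)\mu}-o(1).
\end{equation}
Conversely, apply Eq.(\ref{thomson}) to the constant vectors $\cc$, and then to those with sum zero. The norm of $M^{-1}$ is at most the sum of the norms of these two diagonal blocks. Writing $\circ$ for the entrywise product,
\[
\frac\lambda{\sigma_{min}}\le\frac1\eta+\|L^+\circ K\|+\frac\lambda{\mu\gamma}.
\]
Suppose that $\nu=\max_{i\ne j}|K_{ij}|\to0$, and insert Eq.(\ref{series}). The off-diagonal part of $W^q\circ K$ has norm at most $\nu$, and $\|K/n\|\le\nu+1/n$. The tail of the series is controlled by Schur's inequality $\|A\circ K\|\le\|A\|$. So on the graphs of Theorem 4, $\mu\|L^+\circ K\|\to(k-1)/(k-2)$ for every placement, and Eq.(\ref{sig}) is attained.

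{\it Remark:} For strongly correlated data, $\sigma_{min}$ can depend on the gap even though Eq.(\ref{ohm}) does not. Take $\x_i=(\ee_0+\ee_i)/\sqrt2$, so that $\lambda=1/(2n)$ and all placements are equivalent. Let $f$ be a unit eigenvector of $W$ for $\omega_2$. Project the vectors $f_i\ee_0-\sum_jf_j\ee_j$ onto the span of the samples. The result has squared norm at least $n$, its $i$th block is orthogonal to $\x_i$, and its quadratic form under $M$ is at most $\mu\gamma$. Thus $\sigma_{min}\le2\mu\gamma\lambda$. Theorem 3 shows that a common initial vector puts little weight on such modes, on average over placements.

\section{Conclusion and Discussion}

With randomly placed data, the cost of decentralization in the interpolating limit comes from vectors returning to samples that they have already seen.

\begin{itemize}
\item For smooth convex losses, a network is worth as many samples as its backward walk visits, up to universal constants. The worst-case test error can be driven to zero exactly when this number is unbounded, which makes precise the expectation in \cite{mitra} about fluctuating graphs.
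\item A learning rate proportional to the escape probability attains this bound at all nodes and times simultaneously.
\item On a fixed overparametrized least squares problem the network adds a resistance $\rho/\mu$ in series with $1/\eta$. For an integer average degree $k\ge3$, the least limiting value of $\rho$ is $(k-1)/(k-2)$.
\end{itemize}

The lower bound in Theorem 1 covers all methods built from averaging and nonexpansive gradient steps. It does not cover momentum or occasional very long steps. Theorem 4 is sharp for integer average degrees, and we do not know the optimum between them.

Two further questions remain open. One is whether, for general convex losses, a learning rate that ignores the escape probabilities can attain the range law on recurrent graphs such as the ring. The other is how much of the law survives for non-convex losses, whose gradient steps need not be nonexpansive.

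\end{document}
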